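# Polynomial or Exponential Partitioning for Regression Trees with Convex Residual Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chou's partitioning algorithm splits the $N$ outcomes of a categorical feature into two bins by alternating centroid and nearest neighbor steps. It accepts any loss function, and it stops after polynomially many iterations when the loss is affine in finitely many statistics of the response. We ask whether this condition is necessary. For scalar regression with a loss $\rho(y-\hat y)$, where $\rho$ is convex and tends to infinity in both directions, we show that it is. The worst-case number of iterations is polynomial in $N$ if $\rho$ is an exponential polynomial, and is at least $2^{\lfloor N/2\rfloor-1}$ otherwise. The second case includes the absolute, Huber, quantile, and log-cosh losses. The number of locally optimal partitions obeys the same alternative. We prove the corresponding result for losses that are strictly convex and analytic in a scalar label and attain their minima, not all at one label. The bounds are in terms of $N$, and the slow training sets are large. For the absolute error we give an explicit one, with $2n+2$ outcomes and fewer than $8\cdot3^n$ samples, on which the algorithm takes $2^n$ iterations.**

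***Index Terms*—Clustering, decision trees, exponential polynomials, local search, robust regression.**

## I. Introduction

To split a node of a regression tree on a categorical feature, one divides the possible values of the feature, called letters, into two bins, and gives each bin an output label. The algorithm of Chou [1] does this by alternation. It computes the best label, or centroid, of each bin, moves every letter to the bin whose label serves it better, and repeats until the loss stops falling. The same two steps apply whatever the loss function. This paper asks how the choice of loss affects the number of repetitions.

As an example, take the absolute error, whose centroids are medians, and the three letters of Table I. Add three mirror letters $\bar u,\bar x_0,\bar x_1$ with the responses negated. Start with $\{u,\bar x_0,\bar x_1\}$ in the right bin and the other letters in the left. The right bin then becomes
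$$\{u,x_0,\bar x_1\},\qquad \{u,x_0,x_1\},\qquad \{u,\bar x_0,x_1\},$$
and its median passes through $64,68,80,84$. The letter $x_0$ enters and then leaves, although the median moves in only one direction. The run is counting in a two-bit Gray code.

**TABLE I. Responses for the Example**

| Letter | Responses |
|---|---|
| $u$ | 64, 68, 80, 84, 128 (nine times) |
| $x_0$ | −31 (twice), 70 (twice), −128 |
| $x_1$ | −33 (six times), 128 (three times) |

In 1958, Fisher [2] showed that a least squares split is found by sorting the letters by their mean response. In 1984, Breiman *et al.* [3] obtained the analogous result for two classes and any concave impurity. Burshtein *et al.* [4] showed that a hyperplane test suffices whenever the loss is affine in an $M$-dimensional response, apart from a term that does not involve the label.

In 1991, Chou [1] combined the hyperplane test with Cover's count of dichotomies [5] to bound his algorithm by $O(N^M)$ iterations. He noted that the absolute error and the maximum error do not have the affine form. For such losses his only bound is the number of partitions, which is $2^N$ for two bins.

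Later lower bounds concern the $K$-means algorithm. Har-Peled and Sadri [6] gave a linear bound on the line. Arthur and Vassilvitskii [7] gave a superpolynomial bound, and Vattani [8] an exponential bound in the plane with $K$ proportional to $N$. Manthey and Röglin [9] extended the worst-case analysis to Bregman divergences. All these losses have the affine form, so a superpolynomial run requires the dimension or the number of bins to grow. For the absolute error, Yu *et al.* [10] recently computed the optimal binary split by a different method, in time polynomial in the number of samples.

The present paper fixes the dimension at one and the number of bins at two, and varies the loss. Within two broad classes of convex losses, defined in Section II, we show that the affine form is necessary for any polynomial bound in $N$, provided that the response may first be recoded as a finite vector of statistics. Every other loss in these classes has exponentially long runs. The proof doubles the length of a run by adding two letters. Doubling constructions go back to Klee and Minty [11] and also underlie [8]. The new ingredient is that failure of the affine form, with no further information about the loss, supplies the freedom needed to keep doubling.

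Section II introduces the rank of a loss and proves the upper bounds. Section III gives the doubling construction and the main theorem. Section IV treats the absolute error explicitly, Section V gives further applications, and Section VI concludes. The Appendices contain two interpolation facts and verify the hypothesis of the construction.

## II. Loss, Rank, and Iteration Count

A *training set* is a finite list of pairs $(x,y)$, where $x$ belongs to an alphabet $A$ of $N$ letters and $y$ is a response. Given a loss $\ell(y,\hat y)$, the letter $x$ enters the algorithm only through
$$f_x(\hat y)=\sum_{\text{samples }(x,y)}\ell(y,\hat y).$$
The divergence of [1] from $x$ to $\hat y$ is a positive multiple of $f_x(\hat y)-\min f_x$. The nearer of two labels is therefore the one with the smaller value of $f_x$.

We write a partition as a map $\alpha:A\to\{-1,+1\}$. Given a pair of labels $p=(a,b)$, the left bin $\alpha=-1$ receives $a$ and the right bin receives $b$. Put
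$$R(\alpha,p)=\sum_{\alpha(x)=-1}f_x(a)+\sum_{\alpha(x)=+1}f_x(b),\qquad I(\alpha)=\min_pR(\alpha,p).$$
The *impurity* $I(\alpha)$ is the average impurity of [1] times the number of samples. The *margin* of a function $f$ at $p$ is
$$\Delta f(p)=f(a)-f(b).$$
Thus $x$ strictly prefers its own bin when $\alpha(x)\Delta f_x(p)>0$.

A *run* is a sequence $\alpha_1,\dots,\alpha_m$ of strictly decreasing impurity in which $p_t$ minimizes $R(\alpha_t,\cdot)$ and $\alpha_{t+1}$ minimizes $R(\cdot,p_t)$. Let $T(N)$ be the greatest length of a run on $N$ letters. Call a partition *strictly locally optimal* if, for some choice of its centroids, every letter strictly prefers its own bin. Let $L(N)$ be the greatest number of such partitions for one training set. Both quantities are at most $2^N$.

We consider two classes of losses with a scalar label.

1. A *residual loss* is $\ell(y,\hat y)=\rho(y-\hat y)$, where $\rho:\mathbb R\to\mathbb R$ is convex and $\rho(u)\to\infty$ as $|u|\to\infty$.
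2. An *analytic loss* has responses in any set and labels in an open interval. Each function $\ell(y,\cdot)$ is strictly convex and real analytic and attains its minimum, and the minimizers are not all equal.

In both classes, centroids exist.

The *rank* of a loss is the dimension of the span of the functions $\ell(y,\cdot)$, modulo constants. The rank is at most $r$ exactly when
$$\ell(y,\hat y)=\ell_1(y)+\sum_{i=1}^r\gamma_i(y)\varphi_i(\hat y)\tag{1}$$
for some functions $\ell_1,\gamma_i,\varphi_i$. This is the form of Burshtein *et al.*, equation (6) of [1], after $y$ is recoded as $(\gamma_1(y),\dots,\gamma_r(y))$.

An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients. Equivalently, it is a finite linear combination of terms $u^ke^{\lambda u}$ with complex $\lambda$. A residual loss has finite rank exactly when $\rho$ is an exponential polynomial. This is a classical fact [12], and its proof is included in Appendix B.

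Finite rank gives polynomial bounds, by the counting argument of [1] with an allowance for ties. Call the vector of signs of the margins $\Delta f_x(p)$, in $\{-,0,+\}^N$, the *pattern* of $p$. Suppose that $p_s$ and $p_t$ have the same pattern in a run, with $s<t$. Then $\alpha_{s+1}$ also minimizes $R(\cdot,p_t)$, so
$$I(\alpha_{s+1})\le R(\alpha_{s+1},p_t)\le R(\alpha_t,p_t)=I(\alpha_t).$$
This forces $t=s+1$, so a pattern occurs at most twice in a run. A pattern also determines at most one strictly locally optimal partition.

It is known that $N$ real polynomials of bounded degree in $k$ variables take only $O(N^k)$ sign vectors in $\{-,0,+\}^N$ [13]. Under (1), the margins are linear forms in the vector $(\varphi_i(a)-\varphi_i(b))_{i\le r}$. Unless this vector is zero, we may scale one of its coordinates to $\pm1$ without changing any sign. Hence
$$T(N),\ L(N)=O(N^{r-1}).\tag{2}$$
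If $\rho$ is an ordinary polynomial, the margins are polynomials in the two variables $a,b$. Both quantities are then $O(N^2)$, with a constant that depends on the degree.

## III. Slow Partitioning

We now suppose that the loss is residual or analytic and has infinite rank. Appendix B shows that there are a compact interval $J$ of labels and smooth convex functions $h_1,h_2,\dots$ on $J$ with three properties.

- **(R1)** Each $h_i$ is a uniform limit on $J$ of finite positive combinations of the functions $\ell(y,\cdot)$.
- **(R2)** The linear span $V$ of the $h_i$ has infinite dimension when restricted to any open subinterval of $J$.
- **(R3)** We have $h_1'<0<h_2'$ and $h_3''>0$ on $J$.

We first build a slow run from idealized letters, and convert them to samples at the end.

Choose $\eta_i>0$ with $\sum_i\eta_i\|h_i\|_{C^2(J)}<\infty$. Let $\mathcal H$ consist of the sums $\sum_ic_ih_i$ in which every $c_i$ is positive and $c_i/\eta_i$ is eventually constant. Every $f\in\mathcal H$ is twice continuously differentiable, with $f''>0$ on $J$.

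Because all the coefficients are positive, $\mathcal H$ has two stability properties. If $f,g\in\mathcal H$, then $wg$ and $f-wg$ belong to $\mathcal H$ for small $w>0$. If $E$ is a finite-dimensional subspace of $V$, then $f+F\in\mathcal H$ for all sufficiently small $F\in E$.

Call points $c_1,\dots,c_k$ in the interior of $J$ *free* if the $3k$ numbers $F(c_i),F'(c_i),F''(c_i)$ can be prescribed arbitrarily with $F\in V$. In particular, free points are distinct. Appendix A proves the following two facts.

**(F1)** Any finite free set, including the empty set, can be enlarged to a free set by adding a point from any given open subinterval.

**(F2)** Given free points $c_i$, there is a finite-dimensional $E\subset V$ with the following property. Suppose that $c_i^\pm\to c_i$ as $\delta\to0$, with $|c_i^+-c_i^-|$ of exact order $\delta$. For small $\delta$ we can choose $F\in E$ with either

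- (a) prescribed values at all the points $c_i^\pm$, or
- (b) prescribed derivatives at all the points $c_i^\pm$ and a prescribed value at one point of each pair.

Moreover, $F\to0$ in $E$, and hence in $C^2(J)$, provided that all the prescribed numbers tend to zero and that within each pair the two values in (a), or the two derivatives in (b), differ by $o(\delta)$.

### A. Chains

The object that we double is a run in which every move is exactly tied. An arbitrarily weak pair of new letters can then decide when each move takes place.

A *chain of length $m$* consists of letters with functions $f_x\in\mathcal H$, partitions $\alpha_1,\dots,\alpha_m$, label pairs $p_t=(a_t,b_t)$ with $a_t<b_t$, and one further function $g\in\mathcal H$, called the *guide*. The guide is not a letter. Write $U_t$ and $W_t$ for the sums of the $f_x$ over the left and right bins of $\alpha_t$. For $t<m$, let $X_t$ be the set of letters on which $\alpha_t$ and $\alpha_{t+1}$ differ, and let $X_m=\emptyset$. We require four conditions.

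**(C1)** We have $U_t'(a_t)=W_t'(b_t)=0$. Two letters, the *anchors*, stay in the left and right bin, respectively, for all $t$.

**(C2)** We have $\Delta g(p_t)=0$ for all $t$.

By strict convexity, (C2) implies $g'(a_t)<0<g'(b_t)$. The vector
$$v_t=(v_t^a,v_t^b)=\left(-\frac1{g'(a_t)},\,-\frac1{g'(b_t)}\right)$$
is tangent to the curve $\Delta g=0$, and neither of its components vanishes. Let
$$D_tf=f'(a_t)v_t^a-f'(b_t)v_t^b$$
be the derivative of the margin of $f$ in this direction. Note that $D_tg=0$.

**(C3)** The set $X_t$ is nonempty for $t<m$, and
$$\begin{aligned}
&\alpha_t(x)\Delta f_x(p_t)>0 &&\text{if }x\notin X_t,\\
&\Delta f_x(p_t)=0\quad\text{and}\quad\alpha_t(x)D_tf_x<0&&\text{if }x\in X_t.
\end{aligned}$$

**(C4)** The $2m$ points $a_t,b_t$ are free.

Condition (C3) says that the letters due to move are tied, and that a small displacement along $v_t$ would move them.

There is a chain of length one with two letters. Choose free points $a<b$ by (F1). By (R3), adding a nonnegative multiple of $h_1$ or $h_2$ to a member of $\mathcal H$ lets us make its derivative vanish at $a$, or make its derivative vanish at $b$, or make its values at $a$ and $b$ equal. These three choices give the left anchor, the right anchor, and the guide. Strict convexity gives (C3).

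### B. Doubling a Chain

Given a chain of length $m$, we add two letters $z,\bar z$ and construct a chain of length $2m$. Its stages are indexed in the order
$$(1,-),(1,+),(2,-),(2,+),\dots,(m,-),(m,+).$$
The partition $\alpha_t^\pm$ agrees with $\alpha_t$ on the old letters. With $s_t=(-1)^t$, we set
$$\alpha_t^\pm(z)=\mp s_t,\qquad \alpha_t^\pm(\bar z)=\pm s_t.$$
Thus $z$ and $\bar z$ exchange bins on leaving stage $(t,-)$, and exactly the letters of $X_t$ move on leaving stage $(t,+)$.

Let $E$ be the space given by (F2) for the old points. Fix $w>0$ so small that subtracting $wg$ from either anchor leaves it in $\mathcal H$. All limits below are as $\delta\to0$, with the old chain and $w$ fixed.

*The labels.* Using (F1) one coordinate at a time, choose
$$p_t^\pm=(a_t^\pm,b_t^\pm)=p_t\pm\delta v_t+O(\delta^2)$$
so that the $4m$ new coordinates are free. This gives (C4).

*The guide.* Since $\Delta g(p_t)=D_tg=0$, we have $\Delta g(p_t^\pm)=o(\delta)$. By (F2a), there is a correction $o(1)$ in $E$ with values $-\Delta g(p_t^\pm)$ at $a_t^\pm$ and zero at $b_t^\pm$. Adding it to $g$ gives a guide $\tilde g$ with
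$$\Delta\tilde g(p_t^\pm)=0.$$
This is (C2). The new tangent vectors are $v_t+o(1)$.

*The old letters.* For each old letter $x$, use (F2b) to choose a correction $C_x\in E$ whose derivative vanishes at all the new points. Prescribe its value at $a_t^+$ to be $-\Delta f_x(p_t^+)$ if $x\in X_t$ and zero otherwise, and its value at $b_t^+$ to be zero. These values are $O(\delta)$, so $C_x=o(1)$. Put $\tilde f_x=f_x+C_x$.

If $x\notin X_t$, the strict inequality in (C3) persists at both $p_t^-$ and $p_t^+$, by continuity. If $x\in X_t$, then $\Delta\tilde f_x(p_t^+)=0$, and the derivative inequality persists at $p_t^+$. Moreover,
$$\alpha_t(x)\Delta\tilde f_x(p_t^-)=-2\delta\,\alpha_t(x)D_tf_x+o(\delta)>0.$$
Hence (C3) holds for all old letters.

Now subtract $w\tilde g$ from each anchor. This changes no margin at the new label pairs, and the anchors belong to no $X_t$, so (C3) still holds for them.

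*The new letters.* We take
$$f_z=w\tilde g+G,\qquad f_{\bar z}=w\tilde g-G,$$
with $G\in E$ to be chosen. Each bin contains exactly one new letter, whose term $w\tilde g$ replaces the term taken from the anchor. Apart from the corrections $C_x$, which have zero derivative at the new points, the bin sums at stage $(t,\pm)$ are
$$U_t\pm s_tG\qquad\text{and}\qquad W_t\mp s_tG.$$
Therefore (C1) holds exactly if
$$G'(a_t^\pm)=\mp s_tU_t'(a_t^\pm),\qquad G'(b_t^\pm)=\pm s_tW_t'(b_t^\pm).\tag{3}$$
We impose (3), together with $G(a_t^-)=G(b_t^-)=0$.

Since $U_t'(a_t)=W_t'(b_t)=0$, the derivatives prescribed in (3) are
$$\begin{aligned}
G'(a_t^\pm)&=-s_t\delta\,U_t''(a_t)v_t^a+o(\delta),\\
G'(b_t^\pm)&=s_t\delta\,W_t''(b_t)v_t^b+o(\delta).
\end{aligned}\tag{4}$$
The leading terms do not depend on the sign $\pm$. By (F2b), a solution $G=o(1)$ exists. Its second derivative is $o(1)$, so the estimates (4) also hold throughout the intervals between $a_t^-,a_t^+$ and between $b_t^-,b_t^+$.

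Put
$$\kappa_t=U_t''(a_t)(v_t^a)^2+W_t''(b_t)(v_t^b)^2>0.$$
At $p_t^-$, the margin of $z$ is zero. The term $w\tilde g$ contributes nothing to the derivative of this margin along the new tangent. By (4), that derivative is $-s_t\delta\kappa_t+o(\delta)$. Multiplying by $\alpha_t^-(z)=s_t$ gives a negative number, as (C3) requires.

At $p_t^+$, integrating (4) gives
$$\alpha_t^+(z)\Delta f_z(p_t^+)=-s_t\Delta G(p_t^+)=2\delta^2\kappa_t+o(\delta^2)>0.$$
The same calculations apply to $\bar z$, since both its bin and the sign of $G$ are reversed. This completes (C3).

Finally, each new function differs by $o(1)$ in $E$ from a fixed member of $\mathcal H$. It therefore belongs to $\mathcal H$ for small $\delta$, and we have a chain of length $2m$.

After $n$ doublings we have a chain of length $2^n$ on $2n+2$ letters.

We can also keep track of the impurity, which for a chain means $I(\alpha_t)=U_t(a_t)+W_t(b_t)$. Suppose that $\ell\ge0$. After the first doubling, the ties give $R(\alpha_2,p_1)=I(\alpha_1)$. Since $p_2\ne p_1$, strict convexity gives $I(\alpha_1)>I(\alpha_2)$. Fix $c>0$ with
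$$I(\alpha_1)>(1+c)I(\alpha_2).$$
In each later doubling, $I(\alpha_t^\pm)\to I(\alpha_t)$. By taking each $\delta$ small enough, we keep the impurity of every partition in the first half of the chain above $1+c$ times that of the last partition.

### C. From Chains to Training Sets

We first remove the ties. By (C4), for each letter $x$ there is $B_x\in V$ whose derivative vanishes at all the points $a_t,b_t$ and which satisfies $\Delta B_x(p_t)=-\alpha_t(x)$ for all $t$. Replace $f_x$ by $f_x+\varepsilon B_x$, with $|\varepsilon|$ small. The centroids do not change.

If $\varepsilon>0$, the unique nearest neighbor partition at $p_t$ is $\alpha_{t+1}$ for $t<m$. If $\varepsilon<0$, it is $\alpha_t$ for every $t$. The partitions $\alpha_t$ are distinct, because their centroids are distinct.

By (R1), we can now approximate every $f_x$ uniformly on $J$ by a finite positive rational combination of the functions $\ell(y,\cdot)$. The exact bin sum $U_t$ is strictly convex on $J$ and has an interior minimum at $a_t$. Fix a small $\zeta>0$. Any sufficiently good approximation of $U_t$ is larger at $a_t\pm\zeta$ than at $a_t$. Being convex on the whole label set, it has all its minimizers within $\zeta$ of $a_t$. The same holds for $W_t$.

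Only finitely many strict inequalities are involved, so they all survive the approximation, for every choice of centroids. Clearing denominators turns the coefficients into sample counts. For odd $N$, we double all the counts and divide one anchor into two identical letters.

Together with Section II, this proves the following.

**Theorem (Dichotomy):** *Consider partitioning into two bins under a residual or analytic loss.*

1. *If the loss has finite rank $r$, then $T(N)$ and $L(N)$ are $O(N^{r-1})$.*
2. *If the loss has infinite rank, then for every $N\ge2$,*
$$2^{\lfloor N/2\rfloor-1}\le T(N)\le2^N,\qquad 2^{\lfloor N/2\rfloor-1}\le L(N)\le2^N.$$
*The lower bounds hold under every rule for choosing centroids and breaking ties.*
3. *If the loss has infinite rank and is nonnegative, there is a constant $c>0$, depending only on the loss, with the following property. For every $N\ge4$, the run of length $2^{\lfloor N/2\rfloor-1}$ can be chosen so that each partition in its first half has impurity greater than $1+c$ times that of its last partition.*

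*A residual loss $\rho(y-\hat y)$ has finite rank if and only if $\rho$ is an exponential polynomial.*

Part 3 shows that the long runs are not spent on negligible final corrections. A fixed fraction of the loss is removed only after exponentially many iterations.

Table II gives examples. Every exponential polynomial extends to an entire function, and none of the losses in the last three rows does.

**TABLE II. Worst-Case Number of Iterations**

| $\rho(u)$ | $T(N)$ |
|---|---|
| $u^2$, $\ e^u-u-1$, $\ \cosh u$ | $O(N)$ |
| $u^4,u^6,\dots$ | $O(N^2)$ |
| $\lvert u\rvert^q$, with $q\ge1$ not an even integer | $2^{\Theta(N)}$ |
| Huber and quantile losses | $2^{\Theta(N)}$ |
| $\log\cosh u$ | $2^{\Theta(N)}$ |

## IV. Application to the Absolute Error

The construction of Section III gives no bound on the number of samples. For the absolute error we can write down a slow training set directly.

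Fix $n\ge1$ and put $H=2\cdot4^n$. For $0\le t<2^n$, with binary digits $t_0,\dots,t_{n-1}$, define the increasing sequence
$$b_t=4^n+\sum_{j=0}^{n-1}t_j4^j.$$
For each level $0\le j<n$, divide the indices $t$ into $m_j=2^{n-j-1}$ consecutive blocks, numbered by $k=\lfloor t/2^{j+1}\rfloor$. Set
$$z_{j,k}=b_{k2^{j+1}+2^j-1}-\tfrac12,\qquad r_{j,k}=\tfrac12(z_{j,k-1}+z_{j,k}),$$
with the conventions $z_{j,-1}=0$ and $r_{j,m_j}=H$.

Every $b_t$ in block $k$ is within $4^j+\frac12$ of $z_{j,k}$. Consecutive points $z_{j,k}$ are at least $4^{j+1}-\frac12$ apart, and half of this distance exceeds $4^j+\frac12$. Consequently,
$$r_{j,k}<b_t<r_{j,k+1}\qquad\text{for }t\text{ in block }k.\tag{5}$$

The letters are as follows.

- The letter $x_j$ has $2\cdot3^j$ samples at $(-1)^{k+1}r_{j,k}$ for each $0\le k<m_j$, and $3^j$ samples at $(-1)^{m_j-1}H$.
- The anchor $u$ has one sample at each $b_t$, and $Q=(3^{n+1}-1)/2-2^n$ samples at $H$.
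- Each of these letters has a mirror letter with negated responses.

The total number of samples is $2(4\cdot3^n-2^{n+1}-1)<8\cdot3^n$. Multiplying all responses by four makes them integers, and $n=2$ then gives Table I.

Define
$$\sigma_j(t)=(-1)^{\lfloor t/2^{j+1}\rfloor}(2t_j-1).$$
The right bin of $\alpha_t$ contains $u$, each $x_j$ with $\sigma_j(t)=1$, and the mirror of each $x_j$ with $\sigma_j(t)=-1$. The left bin is its mirror image.

We first check the nearest neighbor step. At labels $(-b,b)$, the margin of $x_j$ is $2G_j(b)$, where
$$G_j(b)=\sum_{y\text{ in }x_j}\operatorname{sgn}(y)\min(|y|,b).$$
This function starts at zero with slope $-3^j$, and its slope changes sign at each $r_{j,k}$ with $k<m_j$. Since these points are midpoints,
$$G_j(b)=(-1)^k3^j(b-z_{j,k})\qquad\text{on }[r_{j,k},r_{j,k+1}].\tag{6}$$

By (5) and (6), the sign of $G_j(b_t)$ is $-(-1)^k$ for $t<k2^{j+1}+2^j-1$, and is $(-1)^k$ on the rest of block $k$. This sign equals $\sigma_j(t+1)$ whenever $t<2^n-1$, including at the end of a block. For the last $t$, it equals $\sigma_j(t)$. The anchors strictly prefer their own bins. Thus the labels $(-b_t,b_t)$ produce $\alpha_{t+1}$, except that the last partition is reproduced.

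We next check the centroid step. Away from the sample magnitudes, the slope of the right bin's loss at $b>0$ is
$$\#\{y:|y|<b\}-\sum_{|y|>b}\operatorname{sgn}(y).$$
Let $Z_t$ count the samples of $x_0,\dots,x_{n-1}$ with magnitude below $b_t$. By (6), the slope for $\alpha_t$ just below $b_t$ is
$$Z_t+2t-2^n-Q-\sum_j3^j(2t_j-1).\tag{7}$$
At $t=0$ we have $Z_0=3^n-1$, and (7) equals $-1$.

Now pass from $t-1$ to $t$, and let $j$ be the position of the lowest nonzero digit of $t$. A new block begins at exactly the levels $i<j$. Hence $Z_t$ increases by $2\sum_{i<j}3^i=3^j-1$. The term $2t$ increases by two, and the final sum increases by $3^j+1$. Thus (7) remains $-1$.

The single anchor sample at $b_t$ raises the slope to $+1$. So $b_t$ is the unique median of the right bin, and $-b_t$ is the unique median of the left.

Finally, let $n\ge2$ and consider the middle step, with $j=n-1$ and $t=2^j$. The exchange at level $j$ changes the slope just above $b_{t-1}$ from $1$ to $1-2\cdot3^j$. For each $i<j$, the next point $r_{i,k}$ lies at distance
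$$\frac{4^j-4^i}{3}-\frac12\ \ge\ 4^{j-1}-\frac12$$
from $b_{t-1}$. Updating the two medians therefore lowers the loss by at least
$$2(2\cdot3^j-1)\left(4^{j-1}-\tfrac12\right)\ge\frac{12^n}{48}.$$
Every impurity is at most $\sum|y|\le16\cdot12^n$, so this is at least $1/768$ of the final impurity. We have established the following.

**Theorem (Absolute Error):** *For every $n\ge1$ there is a training set with $2n+2$ letters, fewer than $8\cdot3^n$ samples, and integer responses of magnitude at most $8\cdot4^n$, on which the two-bin algorithm for the absolute error has a run of length $2^n$. All medians and nearest neighbors in the run are unique. For $n\ge2$, each of the first $2^{n-1}$ partitions has impurity greater than $1.001$ times that of the last.*

An exponential number of samples cannot be avoided here. With $S$ samples and medians chosen among the responses, there are at most $S^2$ label pairs, so a run has length $O(S^2)$. Our example takes $\Omega(S^{\log_32})$ iterations with only $O(\log S)$ letters.

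## V. Further Applications

### A. Likelihood Losses

Let $\ell(y,\theta)=-\log P(y\mid\theta)$ for a one-parameter model, and suppose that this is an analytic loss as defined in Section II. Condition (1) says exactly that the model is an exponential family of finite order, possibly curved. The algorithm therefore has a polynomial bound in $N$ precisely for these models. The dividing line is the one familiar from the Darmois–Koopman–Pitman theorem on sufficient statistics [14].

### B. Vector Responses

The proof of (2) did not require a scalar label. Consider a loss $\sum_m\rho_m(y_m-\hat y_m)$ whose terms are residual losses. If every $\rho_m$ is an exponential polynomial, the rank is finite. Otherwise, place the training set of Section III in a coordinate of infinite rank and hold the other coordinates constant. Those coordinates contribute nothing to any margin. So the algorithm has a polynomial bound exactly when every $\rho_m$ is an exponential polynomial.

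For the maximum error, place the responses of Section IV on the diagonal. If $c$ and $d$ are the midrange and half-range of the coordinates of $\hat y$, then
$$\max_m|y-\hat y_m|=|y-c|+d.$$
Every centroid has $d=0$, and the scalar run is reproduced. Thus both nonaffine losses named in [1] have exponential runs in every dimension.

### C. Starting from the Least Squares Split

A natural initial partition for the absolute error is Fisher's least squares split. It does not prevent long runs.

In the example of Section IV, add to each letter one response above $H$ and one below $-H$. This changes its loss only by a constant on $[-H,H]$, so the run is unaffected. The two responses can be chosen to give the letter any desired mean. Give mean $1$ to the letters in the right bin of $\alpha_0$, and mean $-1$ to the others. Then $\alpha_0$ is the unique least squares split, up to exchanging the bins, and the run from it has length $2^n$.

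## VI. Summary and Conclusion

The form of loss identified by Burshtein *et al.* entered Chou's analysis as a sufficient condition for a polynomial number of iterations. For residual and analytic losses with two bins, we have shown that it is also necessary, up to recoding the response. There is no intermediate behavior: a loss without this form has $2^{\Theta(N)}$ iterations and $2^{\Theta(N)}$ locally optimal partitions in the worst case.

These are worst-case statements in terms of the alphabet size. They concern the iterative algorithm and do not imply that the optimal split is hard to compute. We have not determined the exact exponential growth rate, whose base lies between $\sqrt2$ and $2$, or the exact exponents for losses of finite rank. We also leave open whether the dichotomy holds for general nonseparable losses with vector labels.

## Appendix A. Interpolation at Free Points

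*Proof of (F1).* Let $V_0\subset V$ consist of the functions that vanish, with their first two derivatives, at the given free points. It has finite codimension. By (R2), it still has infinite dimension on every open subinterval.

Choose $F_0\in V_0$ that is nonzero somewhere in the given interval, and shrink the interval so that $F_0$ does not vanish there. Suppose that $F_0,\dots,F_{q-1}\in V_0$ have a nonvanishing Wronskian on the current interval. The condition that the Wronskian of $F_0,\dots,F_{q-1},F$ vanish identically is a linear differential equation of order $q$ for $F$, with nonvanishing leading coefficient. Its solution space has dimension $q$, so some $F_q\in V_0$ fails to satisfy it. Shrink the interval so that the enlarged Wronskian does not vanish.

After the steps $q=1,2$, take any point $c$ in the remaining interval. Combinations of $F_0,F_1,F_2$ give arbitrary values of $F(c),F'(c),F''(c)$ without changing the data at the old points. The enlarged set is therefore free. ∎

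*Proof of (F2).* Choose $E\subset V$ of dimension $3k$ on which
$$F\mapsto\big(F(c_i),F'(c_i),F''(c_i)\big)_{i\le k}$$
is invertible. For (a), replace each triple by
$$\left(F(c_i^-),\ \frac{F(c_i^+)-F(c_i^-)}{c_i^+-c_i^-},\ F''(c_i)\right),$$
and prescribe zero for the last entry. For (b), replace it by
$$\left(F(c_i^\circ),\ F'(c_i^-),\ \frac{F'(c_i^+)-F'(c_i^-)}{c_i^+-c_i^-}\right),$$
where $c_i^\circ$ is the selected point of the pair.

In either case the resulting linear map on $E$ converges to the original one. It is therefore invertible for small $\delta$, with bounded inverse. Under the stated conditions all the prescribed entries tend to zero, and hence so does $F$. ∎

## Appendix B. Losses of Infinite Rank

*Residual losses.* If $\rho$ is an exponential polynomial, all its translates solve the same differential equation, so the rank is finite. Suppose that $\rho$ is not an exponential polynomial, and take $J=[0,1]$. For a smooth compactly supported function $\nu$, put
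$$h_\nu(\hat y)=\int\rho(y-\hat y)\nu(y)\,dy=\int\rho(u)\nu(u+\hat y)\,du.$$
This function is smooth, and $h_\nu'=h_{\nu'}$. If $\nu\ge0$, it is convex, and Riemann sums give (R1).

Suppose that the restrictions of all the $h_\nu$ to some open interval formed a finite-dimensional space. That space is invariant under the differentiation operator $\partial$. By the Cayley–Hamilton theorem, some nonzero polynomial $P$ would satisfy $P(\partial)h_\nu=0$ there for every $\nu$. Evaluating at one point of the interval gives $P(-\partial)\rho=0$ in the sense of distributions. Since $\rho$ is continuous, it would be an exponential polynomial, a contradiction. In particular, the loss has infinite rank.

Every $\nu$ is a difference of two nonnegative smooth compactly supported functions. For each subinterval with rational endpoints, we can therefore choose countably many nonnegative $\nu$ for which the restrictions of the $h_\nu$ are linearly independent. The union of these countable families satisfies (R2).

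For (R3), add three more functions. A nonzero $\nu\ge0$ supported far to the right gives $h_\nu'<0$ on $J$. One supported far to the left gives $h_\nu'>0$. Finally, the distributional derivative $\rho''$ is a nonzero positive measure, so a $\nu\ge0$ that is positive on a sufficiently large interval gives $h_\nu''>0$ on $J$.

*Analytic losses.* Choose responses $y_1,y_2$ such that the minimizer of $\ell(y_2,\cdot)$ lies to the left of the minimizer of $\ell(y_1,\cdot)$. Take $J$ strictly between these minimizers, inside an interval on which $\ell(y_1,\cdot)$ has positive second derivative. Then $h_1=h_3=\ell(y_1,\cdot)$ and $h_2=\ell(y_2,\cdot)$ satisfy (R3).

If the rank is infinite, add countably many linearly independent functions $\ell(y,\cdot)$. By analyticity they remain independent on every open subinterval, which gives (R2). Property (R1) is immediate.
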